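# UNDERSTANDING THE DEPTH OF RANDOM FORESTS

Claude

*Autonomous unpublished manuscript*

## FROM END CUTS TO AVERAGE-CASE COMPLEXITY

# ABSTRACT

The time needed to build a decision tree, and to predict with it, is governed by its depth. The usual average-case estimate, a depth of order $\log N$ for $N$ samples, assumes that all split sizes are equally likely. This work drops that assumption and analyzes the greedy procedure itself, from the root to the leaves.

We consider $p$ independent continuous noise variables, with $p$ polynomial in $N$, of which $K$ are drawn at each node. For every $1\le K\le p$, we prove that the average and the maximal depth of a fully developed tree both equal

$$\min\{N,\ K^{\kappa-1},\ p^{1-1/\kappa}\}$$

up to polylogarithmic factors. The constant $\kappa\ge1$ is an explicit function of the impurity criterion and the class probabilities. Bounds of the same form hold when discrete relevant variables are added.

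With the Gini index and two imbalanced classes, the depth is therefore polynomial in $K$, and the quadratic worst case of tree induction can be the typical case. With the Shannon entropy the depth is always polylogarithmic, and for two classes no other smooth criterion has this property. The same constant determines a sharp threshold on $K$, at which the impurity importance of a relevant variable jumps from zero to its population value.

# 1 INTRODUCTION

Decision trees [Breiman et al., 1984] and random forests [Breiman, 2001] are routinely applied to data with thousands of variables, most of them uninformative. Speed is one reason for this. A tree of average depth $D$ is built in about $KND$ operations, which is almost linear in $N$ for a balanced tree and quadratic for a degenerate one.

Louppe [2014, Chapter 5] asked which of these situations is typical. Assuming equiprobable split sizes, he obtained a depth $\Theta(\log N)$ and a building time $\Theta(KN\log^2N)$, and he expected the worst case to be exceptional. He also noted that this model ignores the *end-cut preference*, the tendency of splits on uninformative variables to detach very few samples. Three questions remain:

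(a) How deep are the trees that the algorithm really builds? Successive splits reuse the same variables and samples, so the depth satisfies no evident recurrence.

(b) Does the impurity criterion matter? The Gini index and the entropy are often treated as interchangeable [Raileanu and Stoffel, 2004].

(c) Are end cuts only a cost? They also preserve the sample until a relevant variable is drawn.

We answer these questions when the number of variables grows polynomially with $N$.

## 1.1 OUTLINE AND CONTRIBUTIONS

Section 2 defines the model and the constant $\kappa$. Section 3 gives the main tool, an exact representation of a branch by independent planar point processes, one family per variable. Section 4 studies a single variable in this representation. Section 5 proves the lower and upper bounds on the depth (Theorems 5.2 and 5.3), which are our main results. Section 6 derives the consequences for impurity criteria and for variable importances.

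# 2 BACKGROUND

> **Outline.** Section 2.1 states the assumptions, Section 2.2 defines the end-cut index, and Section 2.3 reviews earlier work.

## 2.1 LEARNING SETS AND TREES

The learning set consists of $N$ independent copies of $(X_1,\dots,X_p,Y)$, with $Y\in\{1,\dots,J\}$ and $J\ge2$. We assume the following throughout.

**(A1)** For some $r\ge0$, the vector $(X_1,\dots,X_r,Y)$ has a fixed distribution with finite support. Every class has positive probability given any possible value of the *signal variables* $X_1,\dots,X_r$.

**(A2)** The *noise variables* $X_{r+1},\dots,X_p$ have continuous distributions. They are independent of each other and of $(X_1,\dots,X_r,Y)$.

**(A3)** $N^a\le p\le N^{1/a}$ for a fixed $a\in(0,1)$.

**(A4)** The impurity $i$ is a continuous concave function of the class proportions. In the interior of the simplex it is $C^3$ and its Hessian is nowhere zero.

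Assumption (A4) covers the Gini index, the entropy, and the variance of a numerical output with finitely many values.

For a vector $\mathbf n$ of class counts we write $n=\sum_cn_c$. A split that sends counts $\mathbf l$ to the left has *gain*

$$G=n\,i(\mathbf n/n)-l\,i(\mathbf l/l)-(n-l)\,i\big((\mathbf n-\mathbf l)/(n-l)\big).$$

At each node, $K$ variables are drawn uniformly without replacement, independently of everything else. The split $X_j\le v$ of largest gain among them is selected. Ties go to the variable drawn first, then to the smallest threshold. A node is a leaf if it is pure or if all drawn variables are constant on it. The case $K=p$ is CART, and $K<p$ gives a tree of a Random Forest without bootstrap.

Let $D$ be the average over the samples of the depth of their leaf, and let $D_{\max}$ be the largest depth.

We put $L=\log N$ and take $N$ large. Constants depend only on $a$, $i$ and the distribution in (A1), so all bounds are uniform in $p$ and $K$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-9})$.

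## 2.2 THE END-CUT INDEX

For $\pi$ in the interior of the simplex, let

$$B(q,\pi)=i(\pi)+\nabla i(\pi)\cdot(q-\pi)-i(q).$$

This is $\|q-\pi\|^2$ for the Gini index and the Kullback–Leibler divergence $\mathrm{KL}(q,\pi)$ for the entropy. With $\hat\pi=\mathbf n/n$ and $\mathbf d=\mathbf l-l\hat\pi$, we have

$$G=l\,B\big(\hat\pi+\mathbf d/l,\hat\pi\big)+(n-l)\,B\big(\hat\pi-\mathbf d/(n-l),\hat\pi\big).\tag{2.1}$$

If $\hat\pi$ stays away from the boundary, then $B(q,\hat\pi)=O(\|q-\hat\pi\|^2)$ uniformly in $q$, and hence

$$G=O\big(\|\mathbf d\|^2/\min(l,n-l)\big).\tag{2.2}$$

**Definition 2.1.** *The* end-cut index *of $i$ at $\pi$ is $\kappa(\pi)=\alpha(\pi)/\beta(\pi)$, where*

$$\alpha(\pi)=\sup_{q\ne\pi}\frac{B(q,\pi)}{\mathrm{KL}(q,\pi)},\qquad\beta(\pi)=\limsup_{q\to\pi}\frac{B(q,\pi)}{\mathrm{KL}(q,\pi)}.$$

Pinsker's inequality shows that $\alpha$ is finite. With $\Sigma=-\nabla^2i(\pi)$, Taylor's formula gives

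$$\beta(\pi)=\max\Big\{\frac{\mathbf d^\top\Sigma\,\mathbf d}{\sum_cd_c^2/\pi_c}:\ \mathbf d\ne0,\ \sum_cd_c=0\Big\}>0.\tag{2.3}$$

Thus $1\le\kappa(\pi)<\infty$.

A *box* $\Gamma$ is a non-empty set of possible values of the signal variables, defined by threshold conditions. Let $\pi_\Gamma$ be the distribution of $Y$ given $\Gamma$. Each node has a box, defined by the signal splits above it. There are finitely many boxes, so a branch contains $O(1)$ signal splits.

Let $\underline\kappa$ and $\overline\kappa$ be the smallest and largest values of $\kappa(\pi_\Gamma)$. They coincide when $r=0$. Finally, let

$$\Psi(\kappa)=\min\{N,\ K^{\kappa-1},\ p^{1-1/\kappa}\}=\min\big\{N,\ \min(K,p^{1/\kappa})^{\kappa-1}\big\}.$$

> **Where the exponent comes from**
>
> The following picture motivates the proofs. A noise variable offers a tiny cut of gain $\alpha\log x$ with probability about $1/x$. It offers a balanced cut of that gain with probability only about $x^{-\kappa}$. The best of $K$ variables reaches the level $x=K$, so a balanced cut wins once in $K^{\kappa-1}$ steps.
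>
> The supply of tiny cuts is limited, however. The best balanced cut among all variables has level $x=p^{1/\kappa}$, and only $p^{1-1/\kappa}$ variables can beat it.

## 2.3 PREVIOUS WORK

**Morgan and Messenger [1973]; Breiman et al. [1984].** These works identify the end-cut preference. Theorem 11.1 of the latter proves it for one split on an uninformative variable. Breiman [1996] later showed that, when arbitrary splits are allowed, the entropy favors balanced children more than the Gini index does.

**Louppe [2014]; Hocking [2024].** The first gives the average-case analysis described above. The second computes best and worst cases for one-dimensional binary segmentation and compares them with real data.

**Ishwaran [2015].** This paper argues that end cuts on noise variables are useful because they conserve samples. Theorem 6.3 determines, in our model, when this effect is strong enough for a tree to reach a relevant variable.

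**Cattaneo et al. [2022]; Xu et al. [2026].** The first paper quantifies the position of the root split for one noise variable, and the second extends this to weak signals. Both are concerned with the accuracy of pointwise estimation.

**Shao [1995]; Kabluchko and Wang [2014].** These papers study the largest standardized increment of a random walk. It can be attained on intervals of logarithmic length, and it then exceeds its Gaussian value by a large-deviation constant. The comparison of $\alpha$ with $\beta$ applies this idea to splits.

To our knowledge, matching bounds on the depth of the full greedy tree were not known in this setting.

# 3 DECOUPLING THE VARIABLES

> **Outline.** Section 3.1 replaces the learning set by independent point processes. Section 3.2 shows that large nodes fall into polylogarithmically many groups.

## 3.1 A PLANAR REPRESENTATION

A *branch rule* chooses a child as a function of the two sets of sample indices. We use two rules: follow a given sample, or follow the larger child (the left one in case of a tie). A rule defines nodes $A_0\supset A_1\supset\cdots$. *Step $t$* consists of the draw and the split at $A_t$. The draws along the branch are independent of each other and of the learning set.

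The *word* of a noise variable at a node is the sequence of classes of the node samples, sorted along that variable. The word determines the gains of all splits on the variable.

We now define a second process, the *planar model*. Signal variables, outputs and draws are generated as before. For each noise variable $j$ and class $c$, let $\Pi_{j,c}$ be an independent Poisson process of unit intensity on $(0,1]\times(0,\infty)$. Variable $j$ carries an interval $I_j$, initially $(0,1]$.

- At a node with counts $\mathbf n$, the *active points* of $j$ are, for each $c$, the $n_c$ lowest points of $\Pi_{j,c}$ above $I_j$. Their classes, read from left to right, form the word of $j$.
- The best split is selected from these words and from the signal variables. A signal split defines the children as usual.
- If a noise variable $j$ is selected with left counts $\mathbf l$, the left child is a uniformly random subset of the node with these counts. The interval $I_j$ is cut at the last active point of the left part, and the side chosen by the branch rule is kept.

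**Proposition 3.1.** *For any branch rule, the sequence of nodes, words, draws and selected splits has the same distribution in the tree and in the planar model.*

*Proof.* Condition on the signal variables and the outputs. In both processes the initial words are independent and uniform. We show that both evolve by the same rule:

- a selected noise variable keeps a prefix or a suffix of its word, and the children are uniform given their counts;
- every other noise variable keeps, in each class, a uniform subset of its letters of the required size, independently over variables and classes.

In the tree, the order induced by a noise variable on $A_t$ is specified by its word and by one ordering of each class. We claim that these orderings are independent and uniform, given all nodes and words up to time $t$ and all earlier draws. This holds for $t=0$.

Suppose it holds at time $t$. The selected variable and the left counts do not depend on the orderings. If a noise variable is selected, the first $l_c$ samples of its ordering of class $c$ go to the left. The children are therefore uniform, and given the children the orderings inside them remain uniform.

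The orderings of any other noise variable are independent of $A_{t+1}$. Hence the samples of $A_{t+1}$ occupy a uniform subset of the positions of each class, in uniform order. This proves the rule and the claim at time $t+1$.

In the planar model, the same induction applies to the orderings of the active points of each class by height, given the history and the sets of active abscissae. These orderings are initially independent and uniform, and the selection does not depend on them. The selected variable restricts them to a subset determined by abscissae, which preserves uniformity. Every other variable keeps its lowest points, which form a uniform subset in uniform order. □

A noise variable is *unused* as long as it has not been selected on the branch. Drop the index $j$, and let $U^c_1,U^c_2,\dots$ be the abscissae of $\Pi_c$ by increasing height. They are independent and uniform. For an unused variable, the cut at $u$ has left counts

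$$l_c(\mathbf n,u)=\#\{k\le n_c:\ U^c_k\le u\}.$$

Let $G(\mathbf n,u)$ be its gain, taken to be $0$ if a child is empty. The whole history of the branch thus acts on an unused variable through the $J$ integers $n_c$ only.

## 3.2 TYPICAL NODES

Let $\eta=L^{-3}$.

**Definition 3.1.** *A* band *is a pair $b=(\Gamma,\nu)$, where $\Gamma$ is a box and $\nu=L^7(1+\eta)^k\le N$ for an integer $k\ge0$. We write $\mathbf n\in b$ if*

$$\nu\le n<(1+\eta)\nu\qquad\text{and}\qquad\|\mathbf n-n\pi_\Gamma\|_\infty\le\eta n.$$

*A node with box $\Gamma$ is* typical *if its counts lie in such a band. A step at a typical node is an* exit *if the next node has fewer than $\nu$ samples.*

There are $O(L^4)$ bands. A branch has at most one exit per value of $\nu$.

**Lemma 3.2.** *Let $T\ge1$ be a deterministic integer. W.o.p., every node of depth at most $T$ with at least $TL^8$ samples is typical, and all its splits on noise variables have gain $O(TL)$.*

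*Proof.* We work in the original tree and condition on the noise variables. At most $(2p(N+1))^{T+1}=e^{O(TL)}$ sets of samples are defined by at most $T+1$ threshold conditions on these variables.

Fix a box $\Gamma$ and condition also on which samples lie in it. Their outputs are independent with distribution $\pi_\Gamma$. By Hoeffding's inequality and a union bound, w.o.p. every intersection of one of these sets with a box has counts satisfying

$$\|\mathbf m-m\pi_\Gamma\|=O(\sqrt{mTL}).$$

For $m\ge TL^8$ this is at most $\eta m$, which is the first claim. The second follows from (2.2), by applying the bound to the node and to its smaller child. □

By Proposition 3.1, the lemma also holds along a branch of the planar model.

# 4 SPLITS ON A SINGLE VARIABLE

> **Outline.** Section 4.1 estimates the tails of the gain, uniformly over a band. Section 4.2 shows that a variable cannot be selected many times with a large gain.

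Let $\omega(\mu)=\sqrt{\mu L}+L$. A noise variable is *regular* if, for all classes $c$, intervals $S\subseteq(0,1]$, integers $0\le m'<m\le2N$ and reals $0\le v\le2N$,

$$\big|\#\{m'<k\le m:U_k^c\in S\}-(m-m')|S|\big|\le C_1\,\omega\big((m-m')|S|\big),\tag{4.1}$$

$$\big|\Pi_c(S\times(0,v])-v|S|\big|\le C_1\,\omega(v|S|).\tag{4.2}$$

Rounding the endpoints of $S$ to multiples of $1/N$, and $v$ to an integer, changes these means by $O(1)$. By Bernstein's inequality and a union bound, we can therefore choose $C_1$ so that a variable is irregular with probability at most $N^{-10}p^{-1-\overline\kappa}$. In particular, all noise variables are regular w.o.p. The active points of a regular variable have height at most $2N$.

## 4.1 TAILS OF THE GAIN

For a band $b=(\Gamma,\nu)$, let $\kappa_b=\kappa(\pi_\Gamma)$ and $g_b(x)=\alpha(\pi_\Gamma)\log x$.

**Definition 4.1.** *A noise variable belongs to*

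- *$\mathcal P_b(x)$ (possible gain) if $G(\mathbf n,u)\ge g_b(x)$ for some $\mathbf n\in b$ and some $u$;*
- *$\mathcal S_b(x)$ (sure gain) if for every $\mathbf n\in b$ there is a $u$ with $G(\mathbf n,u)\ge g_b(x)$;*
- *$\mathcal W_b(x)$ (wide cut) if $G(\mathbf n,u)\ge g_b(x)$ for some $\mathbf n\in b$ and some cut with more than $2L^3$ samples on each side;*
- *$\mathcal C_b(x)$ (central cut) if $G(\mathbf n,\frac12)\ge g_b(x)$ for every $\mathbf n\in b$, and moreover $G(\mathbf n,u)<g_{b'}(\sqrt x)$ for all bands $b'$, all $\mathbf n\in b'$ and all $u\notin[2\eta,1-2\eta]$.*

These events depend only on the point processes of the variable. They are thus independent across variables and independent of the draws.

**Lemma 4.1.** *Let $\Lambda$ be a sufficiently large fixed power of $L$. For every band $b$, noise variable $j$ and $1\le x\le p$:*

(a) $P(j\in\mathcal P_b(x))\le\Lambda/x$;

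(b) $P(j\in\mathcal S_b(x))\ge1/(\Lambda x)$;

(c) $P(j\in\mathcal W_b(x))\le\Lambda/x^{\kappa_b}$;

(d) $P(j\in\mathcal C_b(x))\ge1/(\Lambda x^{\kappa_b})$, *provided that* $x\ge\Lambda^5$.

*Proof.* Write $\pi,\alpha,\beta$ for the quantities attached to $b$, and $g=g_b(x)=O(L)$. Then $e^{-g/\alpha}=1/x$ and $e^{-g/\beta}=x^{-\kappa_b}$. The probability of irregularity is negligible compared with all four bounds. Let $n_c^-$ and $n_c^+$ be the extreme values of $n_c$ in the band. Both equal $\nu\pi_c(1+O(\eta))$.

*Step 1: wide cuts.* Suppose the variable is regular. Let $\mathbf n\in b$ and $L^3/\nu\le u\le1-L^3/\nu$. Put $s=\nu u(1-u)\ge L^3/2$, and

$$\xi=\mathbf l(\mathbf n,u)-u\mathbf n,\qquad Z_c(\mathbf n,u)=\xi_c/\sqrt{\pi_cs}.$$

By (4.1), applied to the shorter side of the cut, $\|Z\|=O(\sqrt L)$. The children therefore have sizes $\nu u$ and $\nu(1-u)$ up to factors $1+O(1/L)$, and their class proportions are within $O(1/L)$ of $\pi$. Since $\mathbf d=\xi-(\sum_c\xi_c)\hat\pi$, a Taylor expansion of (2.1) gives

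$$G(\mathbf n,u)=Q(Z(\mathbf n,u))+O(1).$$

Here $Q(z)=\frac12\mathbf d(z)^\top\Sigma\,\mathbf d(z)$, with $d_c(z)=\sqrt{\pi_c}\,z_c-\pi_c\sum_{c'}\sqrt{\pi_{c'}}\,z_{c'}$. We have $\sum_cd_c(z)^2/\pi_c=\|z\|^2-(\sum_c\sqrt{\pi_c}z_c)^2$. By (2.3), the largest eigenvalue of $Q$ is therefore $\beta/2$.

Fix $\mathbf m\in b$. Choose a grid of $O(L/\eta)$ thresholds in the above range, containing $\frac12$, such that every $u$ is within $\eta u(1-u)$ of a grid point $u'$. By (4.1), replacing $(\mathbf n,u)$ by $(\mathbf m,u')$ changes $\xi$ by $O(\omega(\eta s))$, and hence changes $Z$ by $O(L^{-1/2})$. Thus

$$G(\mathbf n,u)=Q(Z(\mathbf m,u'))+O(1).\tag{4.3}$$

Without conditioning on regularity, the coordinates of $\mathbf l(\mathbf m,u')$ are independent binomials with variances $\sigma^2=\Omega(L^3)$. By Stirling's formula, an attainable deviation $y=O(\sigma^{4/3})$ from the mean has probability $\Theta(\sigma^{-1}e^{-y^2/2\sigma^2})$. This range includes $y=O(\sigma\sqrt L)$. So, for $\|z\|=O(\sqrt L)$,

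$$P\big(\|Z(\mathbf m,u')-z\|_\infty\le L^{-1/2}\big)=\Theta\big(L^{-J/2}e^{-\|z\|^2/2}\big).\tag{4.4}$$

By (4.3), a gain of at least $g$ forces $\|Z(\mathbf m,u')\|^2/2\ge g/\beta-O(1)$ at some grid point. Covering the ball of radius $O(\sqrt L)$ by cubes, we find that this has probability at most $L^{O(1)}e^{-g/\beta}$.

By (4.1), thresholds outside the range considered leave at most $2L^3$ samples on one side. This proves (c).

*Step 2: small cuts.* By symmetry, consider $u<L^3/\nu$ and left counts $\mathbf l$ with $1\le l\le2L^3$. Define

$$F(\mathbf l)=l\,B(\mathbf l/l,\pi),\qquad E(\mathbf l)=l\,\mathrm{KL}(\mathbf l/l,\pi),$$

so that $F\le\alpha E$. The second term of (2.1) is $O(l^2/\nu)$. Replacing $\hat\pi$ by $\pi$ as the base point of the first term costs $O(\eta l)$. Hence

$$G=F(\mathbf l)+O(1).\tag{4.5}$$

Fix $\mathbf l$ and an integer $1\le k\le L^3+1$. If $\mathbf l=\mathbf l(\mathbf n,u)$ for some $\mathbf n\in b$ and some $u$ with $k-1<\nu u\le k$, then

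$$l_c\big(\mathbf n^-,(k-1)/\nu\big)\le l_c\le l_c\big(\mathbf n^+,k/\nu\big)\quad\text{for all }c.$$

Let $\mu_c$ be the point of $[n_c^-(k-1)/\nu,\ n_c^+k/\nu]$ closest to $l_c$, and let $h(y,\mu)=y\log(y/\mu)-y+\mu$. By Chernoff's bound and independence over classes, the last event has probability at most $\exp(-\sum_ch(l_c,\mu_c))$. Since $\pi_ck-O(1)\le\mu_c\le\pi_ck(1+O(\eta))$,

$$\sum_ch(l_c,\mu_c)\ge\sum_ch(l_c,\pi_ck)-O(1)=E(\mathbf l)+h(l,k)-O(1)\ge E(\mathbf l)-O(1).$$

By (4.5), a gain of at least $g$ requires $E(\mathbf l)\ge g/\alpha-O(1)$. There are $L^{O(1)}$ pairs $(\mathbf l,k)$. Together with Step 1 and $\kappa_b\ge1$, this proves (a).

*Step 3: central cuts.* Let $\mathcal G$ be generated by the indices and values of all $U_k^c$ outside $[2\eta,1-2\eta]$. We claim that every $\mathcal E\in\mathcal G$ with $P(\mathcal E)\ge\frac12$ satisfies

$$P\big(\mathcal E,\ G(\mathbf n,\tf­rac12)\ge g\text{ for all }\mathbf n\in b\big)=\Omega\big(L^{-J/2}e^{-g/\beta}\big).\tag{4.6}$$

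Among the first $m_c$ values of class $c$, let $f_c$ and $f'_c$ be the numbers in the two end zones. Given $\mathcal G$, the counts $l_c(\mathbf m,\frac12)-f_c$ are independent, with distributions $\mathrm{Bin}(m_c-f_c-f'_c,\frac12)$.

With probability $1-o(1)$, all $f_c$ and $f'_c$ equal $2\eta m_c+O(\sqrt{\eta\nu L})$. The conditioning then shifts $Z(\mathbf m,\frac12)$ by $O(1/L)$ and changes its variances by factors $1+O(\eta)$. So (4.4) holds conditionally.

Apply it to a leading eigenvector $z$ with $Q(z)=g+C$, where $C$ is a large constant. By (4.3), the corresponding event gives gain at least $g$ throughout the band, unless the variable is irregular. This proves (4.6).

The second condition in the definition of $\mathcal C_b(x)$ is an event of $\mathcal G$. Take $\Lambda$ larger than the number of bands. By (a), this event fails with probability at most $\Lambda^2/\sqrt x\le\frac12$. Hence (4.6) proves (d).

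*Step 4: sure gains.* If $\alpha=\beta$, then (b) follows from (4.6). Otherwise, by compactness, the supremum defining $\alpha$ is attained at some $q\ne\pi$. Put $k=(g+C)/B(q,\pi)=O(L)$ and $l_c=\lfloor kq_c\rfloor$.

The function $F$ is convex and homogeneous, hence subadditive. So $F(\mathbf l)\ge F(kq)-O(1)=g+C-O(1)$. For large $C$, (4.5) shows that these left counts give gain at least $g$ throughout the band. The explicit form of $E$ also gives

$$E(\mathbf l)\le E(kq)+O(\log L)=g/\alpha+O(\log L).$$

Pool the first $n_c^+$ values of each class. Suppose that the $l$ smallest consist, for each $c$, of $l_c$ of the first $n_c^-$ values of class $c$. Then $\mathbf l$ is available at every $\mathbf n\in b$. This event has probability

$$\frac{\prod_c\binom{n_c^-}{l_c}}{\binom{n^+}{l}}=(1+o(1))\,\frac{l!}{\prod_cl_c!}\prod_c\pi_c^{l_c}\ \ge\ \frac{e^{-E(\mathbf l)}}{2(l+1)^J},$$

where the inequality is the standard bound for a type class [Cover and Thomas, 2006, Chapter 11]. This proves (b). □

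## 4.2 REPEATED USE OF A VARIABLE

Lemma 4.1 does not apply to a variable once it has been selected. The next lemma limits the influence of such variables. Fix

$$\gamma=\frac{a}{4\overline\kappa}\min_\Gamma\alpha(\pi_\Gamma),$$

so that $g_b(x)\ge\gamma L$ whenever $x\ge p^{1/(4\overline\kappa)}$.

**Lemma 4.2.** *W.o.p., the following holds for all $t$. If $A_0,\dots,A_{t-1}$ are typical and are all split with gain at least $\gamma L$, then no noise variable is selected more than $L^{O(1)}$ times at these nodes.*

*Proof.* Fix a noise variable. A *cell* is a dyadic interval of length $\lambda\in[1/N,1]$. Given $\delta>0$, a cell is *rough* if

$$\big|\Pi_c(S\times(0,v])-v|S|\big|\ge\delta\,\omega(v\lambda)$$

for some class $c$, some subinterval $S$ of the cell and some $v\le2N$.

*Step 1: discarded intervals meet rough cells.* Assume the variable is regular. Consider a step that selects it and is not an exit. Let $I$ be its interval, $S\subset I$ the discarded part, and $\mathbf l$ the discarded counts. Then $1\le l<\eta n$. By (2.2),

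$$\|\mathbf l-l\hat\pi\|=\Omega(\sqrt{lL}).$$

This norm is at most $2l$, so $l=\Omega(L)$.

Let $v_c$ be the height of the highest active point of class $c$, and put $w_c=v_c/\sum_{c'}v_{c'}$. Applying (4.2) to $I$ gives $\|\hat\pi-\mathbf w\|=O(\sqrt{L/n})$. Since $l/n<\eta$, we still have $\|\mathbf l-l\mathbf w\|=\Omega(\sqrt{lL})$.

Put $e_c=l_c-v_c|S|$. Then $\mathbf l-l\mathbf w=\mathbf e-(\sum_ce_c)\mathbf w$, so some class satisfies $|e_c|=\Omega(\sqrt{lL})$, and in particular $|e_c|=\Omega(L)$.

Define the *scale* $\lambda$ of $S$ as the smallest power of two that is at least $\max(|S|,1/N)$. Then

$$v_c\lambda\le2v_c|S|+4\le2l+2|e_c|+4,$$

so $\omega(v_c\lambda)=O(|e_c|)$. The interval $S$ meets at most two cells of length $\lambda$. For a sufficiently small constant $\delta$, which we now fix, one of them is rough. We charge $S$ to that cell.

Each cell is charged $O(L)$ times. Indeed, discarded intervals are disjoint, so at most three of length greater than $\lambda/2$ meet a cell of length $\lambda$. At the smallest scale, each charged interval lies in the cell and its two neighbors, and carries a point of height at most $2N$. By (4.2) there are $O(L)$ such points.

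*Step 2: rough cells are sparse.* Here we do not condition on regularity. Fix a cell and a height $V$. Let $M(u,v)$ be the centered count of $\Pi_c$ in the rectangle of width $u\le\lambda$ and height $v\le V$ at the left end of the cell. Doob's $L^2$ inequality, applied in each parameter [Cairoli, 1970], gives

$$\mathbb E\sup_{u,v}e^{\theta M(u,v)}\le16\,\mathbb E\,e^{\theta M(\lambda,V)}\quad\text{for all real }\theta.$$

Hence $P(\sup|M|\ge y)\le32\exp\big(-y^2/(2V\lambda+2y)\big)$.

Take $y=\delta\,\omega(V\lambda)/4$ and sum over classes and over powers of two $1\le V\le4N$. A cell is then rough with probability at most $N^{-\varepsilon}$, for a constant $\varepsilon>0$.

Let $\rho=N^{\varepsilon/4}$. Distinct cells of the same length are independent. So a given run of at most $\rho^2$ consecutive cells contains $L$ or more rough cells with probability at most $N^{-\varepsilon L/2}$. W.o.p., this happens for no run, no length and no variable.

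*Step 3: chains are short.* A *chain* is a sequence of adjacent intervals discarded as in Step 1. An interval has *order* $k$ if its scale lies in $[\rho^{k-1}/N,\rho^k/N)$. There are at most $4/\varepsilon+1$ orders.

Let $R=\lceil L^4\rceil$. We show by induction that a chain of intervals of order at most $k$ has fewer than $R^k$ members. This is trivial for $k=0$.

Suppose such a chain has $R^k$ members. By induction, each block of $R^{k-1}$ consecutive members contains one of order $k$. So at least $R$ members have order $k$.

On the other hand, the chain has total length at most $R^k\rho^k/N$. For each scale of order $k$, it meets at most $R^k\rho+2\le\rho^2$ cells, and fewer than $L$ of them are rough. There are $O(L)$ scales, and each cell is charged $O(L)$ times. Hence only $O(L^3)$ members have order $k$, a contradiction.

Between two exits, the intervals discarded by the variable form two chains, one at each end of its interval. There are $O(L^4)$ exits, and the lemma follows. □

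# 5 COMPLEXITY OF THE INDUCTION PROCEDURE

> **Outline.** Sections 5.1 and 5.2 bound the depth from below and from above. Section 5.3 converts these bounds into running times.

Fix a power $\Lambda\ge L^8$ of $L$ for which Lemma 4.1 holds, and which exceeds both the number of bands and the bound of Lemma 4.2. We work in the planar model, with the draws of all steps generated in advance.

**Lemma 5.1.** *Let $T\ge1$ and $1\le x\le\min(K,p/T)/\Lambda^3$. W.o.p., every typical node of depth less than $T$ on the branch is split with gain at least $g_b(x)$, where $b$ is its band.*

*Proof.* There are at least $p/2$ noise variables. By Lemma 4.1(b) and Chernoff's bound, w.o.p. every band satisfies

$$|\mathcal S_b(x)|\ge p/(4\Lambda x)\ge\Lambda^2T/4.$$

Fewer than $T$ variables have been used, so at least half of this set is unused. The next draw misses all its unused members with probability at most $\exp(-K/(8\Lambda x))\le e^{-\Lambda^2/8}$. A branch has at most $N$ steps. □

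## 5.1 LOWER BOUND

**Theorem 5.2.** *There is a constant $C$ such that, with probability at least $1-1/\log N$,*

$$D\ \ge\ \Psi(\underline\kappa)/(\log N)^C.$$

*More precisely, let $T=\lfloor\Psi(\underline\kappa)/\Lambda^{3\underline\kappa+9}\rfloor$. With this probability, the first $T$ nodes of the branch that follows the larger child are all split, and every noise split among them discards at most $2L^3$ samples.*

*Proof.* Write $\kappa=\underline\kappa$. If $T=0$, it suffices to note that the root is split with probability $1-o(1/L)$. Assume $T\ge1$ and set

$$x=\min(K,p/T)/\Lambda^3.$$

Since $T\le p^{1-1/\kappa}$, we have $\Lambda^3x\ge\min(K,p^{1/\kappa})$. Hence

$$x^{\kappa-1}\ge\Psi(\kappa)/\Lambda^{3\kappa-3}\ge T\Lambda^{12}.\tag{5.1}$$

In particular $x>1$. We assume that all noise variables are regular and that the conclusions of Lemmas 3.2, 4.2 and 5.1 hold.

Suppose the second claim first fails at step $t<T$. There are $O(1)$ signal splits, each of which at most halves the node, and $TL^8=o(N)$. So $A_0,\dots,A_t$ have $\Omega(N)$ samples and are typical. By Lemma 5.1, each of them is split with gain at least $g_b(x)$ for its band $b$. The failure must therefore be a split of $A_t$ on a noise variable $j$, with more than $2L^3$ samples on each side.

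*The variable $j$ was selected at most $\Lambda$ times before.* If $K\ge p^{1/(3\overline\kappa)}$, then $x\ge p^{1/(4\overline\kappa)}$ and Lemma 4.2 applies. Otherwise, the probability that any used variable is drawn again within $T$ steps is at most

$$T^2K/p\le K^{2\kappa-1}/p\le p^{-1/3},$$

and we exclude this event.

*Few points lie outside $I_j$.* Let $v_c$ be the height of the highest active point of class $c$ at time $t$. By (4.2), $v_c=\Omega(N)$. Any point of class $c$ that is below this height and outside $I_j$ was active when it was cut off. There are thus at most $2L^3\Lambda$ such points.

By (4.2), $1-|I_j|=O(L^3\Lambda/N)$. By (4.1), only $O(L^3\Lambda)$ of the values $U_k^c$ with $k\le N$ lie outside $I_j$.

*The wide cut is unlikely.* Fix integers $0\le k,k'\le\Lambda^2-1$. Pool the first $N$ values of each class of a noise variable, and delete the $k$ smallest and the $k'$ largest. Given the deleted values and their indices, the remaining values are independent and uniform on an interval.

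Each class retains at least $N-\Lambda^2$ values, which is more than any band requires. After rescaling, Lemma 4.1(c) therefore applies to these trimmed sequences.

By the previous paragraph, one of the trimmings of $j$ satisfies the condition defining $\mathcal W_b(x)$. For a given variable, this happens for some $k$, $k'$ and $b$ with probability at most $\Lambda^6x^{-\kappa}$.

The first $T$ draws are independent of the point processes, and they contain at most $\min(KT,p)=T\Lambda^3x$ variables. By (5.1), the probability that one of these has such a trimming is at most

$$T\Lambda^9x^{1-\kappa}\le\Lambda^{-3}.$$

This proves the second claim. It implies $|A_T|=\Omega(N)$, and hence $D=\Omega(T)$. □

## 5.2 UPPER BOUND

**Theorem 5.3.** *There is a constant $C$ such that, with probability at least $1-N^{-5}$,*

$$D_{\max}\ \le\ \Psi(\overline\kappa)\,(\log N)^C.$$

*Proof.* Write $\kappa=\overline\kappa$, and follow the branch of a fixed sample. Set

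$$x=\min\big\{\Lambda^5K,\ (p/\Lambda^6)^{1/\kappa}\big\},\qquad T=\lceil\Lambda^{10}x^{\kappa-1}\rceil.$$

Note that $\Lambda^5\le x\le p$. We show that, w.o.p., the nodes $A_0,\dots,A_{T-1}$ are not all typical and internal. Below, we consider only steps before time $T$ and before the first node that is not typical.

By Lemma 4.1 and Chernoff's bound, w.o.p. every band satisfies

$$|\mathcal P_b(x)|\le2\Lambda p/x,\qquad|\mathcal C_b(x)|\ge p/(4\Lambda x^\kappa)\ge\Lambda^5/4.\tag{5.2}$$

We also assume that all noise variables are regular. By (4.1), a cut of an unused variable at $u\in[2\eta,1-2\eta]$ then leaves more than $\eta n$ samples on each side. Such a cut is an exit, whichever child is followed. There are at most $\Lambda$ exits.

We distinguish the *sparse case* $x=\Lambda^5K$ from the *dense case* $x<\Lambda^5K$. In the sparse case, $KT\le2p/\Lambda$. In the dense case, $p=\Lambda^6x^\kappa$, so $x$ is at least a fixed positive power of $N$.

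*Step 1: central variables remain available.* We claim that, w.o.p., at all steps considered,

$$\text{every }\mathcal C_b(x)\text{ has at least }p/(8\Lambda x^\kappa)\text{ unused members.}\tag{5.3}$$

In the sparse case, at least $p/2$ noise variables appear in none of the first $T$ draws. Conditionally on the draws, Lemma 4.1(d) and Chernoff's bound apply to these variables. This gives (5.3).

In the dense case, $K\ge x/\Lambda^5$ and $p/T\ge x/(2\Lambda^4)$. So Lemma 5.1 applies at level $\sqrt x$, and every selected split has gain at least $g_{b'}(\sqrt x)$, where $b'$ is the current band.

By the definition of $\mathcal C_b(x)$, the first selection of any of its members must then use a threshold in $[2\eta,1-2\eta]$. It is therefore an exit. At most $\Lambda$ members are ever used, and (5.2) gives (5.3).

*Step 2: there are few quiet steps.* At a node in band $b$, call a variable a *threat* if it currently has a split of gain at least $g_b(x)$ and is not an unused member of $\mathcal C_b(x)$. Call the step *quiet* if no threat is drawn.

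Suppose a quiet step draws an unused member of $\mathcal C_b(x)$. Then the selected gain is at least $g_b(x)$, so the selected variable is such a member. Its threshold lies in $[2\eta,1-2\eta]$, and the step is an exit.

Condition on the point processes, on the past, and on the step being quiet. The draw is then uniform among the variables that are not threats. As long as (5.3) holds, the step is an exit with probability at least

$$1-\exp\Big(-\frac{K}{8\Lambda x^\kappa}\Big)\ \ge\ \frac1{16\Lambda^6x^{\kappa-1}}.$$

By comparison with a binomial variable, w.o.p. the first $\lceil\Lambda^8x^{\kappa-1}\rceil$ quiet steps, if they all take place, contain at least $\Lambda^2/32>\Lambda$ exits. This is impossible. Hence, w.o.p.,

$$\text{there are at most }\Lambda^8x^{\kappa-1}\text{ quiet steps.}\tag{5.4}$$

*Step 3: the sparse case.* A threat is a signal variable, a used variable, or a member of $\mathcal P_b(x)$. The number of threats is thus at most

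$$r+T+2\Lambda p/x\le p/(2K).$$

Each step is therefore quiet with conditional probability at least $\frac12$. W.o.p., $T$ steps would contain at least $T/4$ quiet steps, contradicting (5.4).

*Step 4: the dense case.* At a step that is not quiet, the selected gain is at least $g_b(x)$. So a noise variable is first selected either at a quiet step or as a member of some $\mathcal P_b(x)$. By (5.2) and (5.4), the number of noise variables used is at most

$$\Lambda^8x^{\kappa-1}+2\Lambda^2p/x=3\Lambda^8x^{\kappa-1}.$$

Since $\sqrt x\ge p^{1/(4\kappa)}$, Step 1 shows that all selected gains are at least $\gamma L$. By Lemma 4.2, each of these variables is selected at most $\Lambda$ times. The number of splits is therefore at most $3\Lambda^9x^{\kappa-1}+O(1)<T$.

*Step 5: conclusion.* W.o.p., the branch reaches a leaf or a node that is not typical before depth $T$. In the latter case, Lemma 3.2 shows that this node has fewer than $TL^8$ samples. The branch thus has depth at most $T+TL^8$.

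By Proposition 3.1 this bound holds in the tree, and we take a union bound over the $N$ samples. Finally, $D_{\max}\le N$ and $T\le2\Lambda^{5\kappa+5}\min(K,p^{1/\kappa})^{\kappa-1}$. □

## 5.3 RUNNING TIME

As in Louppe [2014, Section 5.1], let splitting a node of $n$ samples cost $\Theta(Kn\log n)$.

**Corollary 5.4.** *The expected time for building a tree lies between*

$$KN\,\Psi(\underline\kappa)/(\log N)^{O(1)}\qquad\text{and}\qquad KN\,\Psi(\overline\kappa)\,(\log N)^{O(1)}.$$

*If $r=0$ and $Y$ has distribution $\pi$, then with probability tending to one, $D$ and $D_{\max}$ both equal $\Psi(\kappa(\pi))$ up to polylogarithmic factors.*

*Proof.* The sizes of the internal nodes add up to $ND$. The time is therefore $\Omega(KND)$ and $O(KND\log N)$. Apply Theorems 5.2 and 5.3, using $D\le N$ on the exceptional event of the latter. □

# 6 FURTHER INSIGHTS FROM THE END-CUT INDEX

> **Outline.** Section 6.1 compares impurity criteria. Section 6.2 derives a threshold for variable importances, and Section 6.3 evaluates the formulas.

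## 6.1 IMPURITY CRITERIA

**Proposition 6.1.** *With the entropy, $\kappa(\pi)=1$ for all $\pi$. Under (A1)–(A3), its trees therefore have polylogarithmic depth with probability tending to one, for every $K$.*

*Conversely, let $J=2$, and suppose that $i$ is not a multiple of the entropy plus an affine function. Then $\kappa(\pi)>1$ on a non-empty open set of class probabilities.*

*Proof.* For the entropy, $B=\mathrm{KL}$, and Theorem 5.3 applies with $\Psi(1)=1$.

For $J=2$, identify a distribution with its first coordinate and put $\phi(y)=-y(1-y)\,i''(y)$. By Taylor's formula,

$$B(q,\pi)=\int_\pi^q\frac{q-y}{y(1-y)}\,\phi(y)\,dy,\qquad\mathrm{KL}(q,\pi)=\int_\pi^q\frac{q-y}{y(1-y)}\,dy.$$

The ratio is a weighted average of $\phi$ between $\pi$ and $q$, and $\beta(\pi)=\phi(\pi)$. Hence $\kappa(\pi)>1$ wherever $\phi'(\pi)\ne0$. If $\phi'$ vanishes identically, integrating twice shows that $i$ has the excluded form. □

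**Proposition 6.2.** *For the Gini index and two classes with probabilities $\pi$ and $1-\pi$,*

$$\kappa=\frac{\sinh\lambda}{\lambda},\qquad\lambda=\log\frac{1-\pi}{\pi},$$

*with $\kappa=1$ at $\pi=\frac12$. For $J\ge3$ equiprobable classes, $\kappa\ge(\sinh\lambda)/\lambda>1$ with $\lambda=\log(J-1)$.*

*Proof.* For two classes, $B=2(q-\pi)^2$ and $\beta=4\pi(1-\pi)$. The refined Pinsker inequality [Kearns and Saul, 1998; Ordentlich and Weinberger, 2005] states that

$$\inf_{q\ne\pi}\frac{\mathrm{KL}(q,\pi)}{(q-\pi)^2}=\frac{\lambda}{1-2\pi},$$

with value $2$ at $\pi=\frac12$. It remains to note that $\sinh\lambda=(1-2\pi)/(2\pi(1-\pi))$.

For $J$ equiprobable classes, $\beta=2/J$. Let $q$ give mass $1-1/J$ to one class and equal masses to the others. Then

$$B=\frac{(J-2)^2}{J(J-1)},\qquad\mathrm{KL}=\frac{J-2}{J}\log(J-1),$$

which gives the stated bound. □

## 6.2 VARIABLE IMPORTANCES

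The Mean Decrease of Impurity importance $\mathrm{Imp}(X_1)$ is the total gain of the splits on $X_1$, divided by $N$ and averaged over the trees of the forest.

**Theorem 6.3.** *Let $r=1$ and let $X_1$ be binary. Let $\pi$ be the distribution of $Y$, and assume that*

$$\Delta=i(\pi)-\mathbb E\,i\big(P(Y=\cdot\mid X_1)\big)>0.$$

*Put $K^*=\max\{p^{1/\kappa(\pi)},\ p/N\}$. There is a constant $C$ such that, for any number of trees, the following limits hold in mean as $N\to\infty$:*

$$\mathrm{Imp}(X_1)\to\begin{cases}0&\text{if }K\le K^*/(\log N)^C,\\ \Delta&\text{if }K\ge K^*(\log N)^C.\end{cases}$$

*Proof.* It suffices to treat one tree. A branch splits on $X_1$ at most once, and a gain is at most a constant times the size of its node. So $\mathrm{Imp}(X_1)$ is at most a constant times the fraction of samples whose branch splits on $X_1$.

Write $\Psi=\Psi(\kappa(\pi))$. We have $K\Psi\le p/L^C$ in the first regime and $K\Psi\ge pL^C$ in the second.

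Along a branch, $X_1$ is drawn independently at each step with probability $K/p$. Let $\tau$ be the first such step. A draw that excludes $X_1$ is uniform among the noise variables. If $K<p$, we can therefore couple the branch, up to the node $A_\tau$, with that of a tree built on the $p-1$ noise variables alone and independent of $\tau$. Theorems 5.2 and 5.3 apply to this tree with $r=0$. If $K=p$, then $\tau=0$.

In the first regime, Theorem 5.3 shows that the branch of a given sample ever draws $X_1$ with probability at most $L^{O(1)}\Psi K/p+N^{-5}$. This tends to zero for large $C$.

In the second regime, follow the larger child and take $T$ as in Theorem 5.2. For large $C$ we have $TK/p\to\infty$, so $\tau<T$ with probability tending to one. By Theorem 5.2, $A_\tau$ then contains all but $2TL^3=o(N)$ samples.

By the law of large numbers, splitting $A_\tau$ on $X_1$ has gain $(\Delta+o(1))N$. By Lemma 3.2, its noise splits have gain $O(TL)=o(N)$. So $X_1$ is selected. All other splits on $X_1$ involve only the $o(N)$ discarded samples. Hence $\mathrm{Imp}(X_1)\to\Delta$ in probability, and in mean because it is bounded. □

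The theorem concerns the magnitude of the importance. Below the threshold, $X_1$ may still rank first among the variables, although almost all branches ignore it.

## 6.3 ILLUSTRATION

Table 6.1 evaluates Corollary 5.4 for the Gini index. With the entropy, every exponent in the table would be $0$.

| Minority class probability | $\kappa$ | Exponent for $K=\sqrt p$ | Exponent for $K=p$ |
|---|---|---|---|
| 0.50 | 1 | 0 | 0 |
| 0.25 | 1.21 | 0.11 | 0.18 |
| 0.10 | 2.02 | 0.51 | 0.51 |
| 0.05 | 3.22 | 0.69 | 0.69 |
| 0.01 | 10.77 | 0.91 | 0.91 |

Table 6.1: Limit of $\log D/\log N$ for the Gini index, with two classes, $r=0$ and $p=N$.

Consider a 5% minority class, with $p=N^{3/2}$ and $K=\sqrt p$. Then $\Psi=N$. Up to logarithmic factors, a Gini tree costs $KN^2$ on average, which is the worst-case bound. An entropy tree on the same data costs $KN$.

For importances, the comparison is reversed. Take $K=\sqrt p$ and $p\le N^{2-\varepsilon}$ for a fixed $\varepsilon>0$. With the entropy, the importance in Theorem 6.3 always vanishes. With the Gini index, it tends to its population value if $\kappa>2$ and to zero if $\kappa<2$. For two classes, the transition occurs at a minority probability of about 10.2%.

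# 7 CONCLUSIONS

We have determined, up to polylogarithmic factors, the depth and the average building time of greedy trees on high-dimensional noise, for every value of $K$. The answer depends on one constant, which measures how much the criterion favors small deviant groups relative to their probability. The optimistic average case holds for the entropy, up to logarithms. For the Gini index it can fail by a factor of almost $N$. The long sequences of end cuts behind this failure are also what allows a tree with $K\ll p$ to reach a relevant variable.

The analysis has several limits. The powers of $\log N$ are not optimized, so the bounds are not numerical predictions for moderate samples. With signal variables, the two bounds need not match when boxes have different indices. We do not treat bounded $p$, dependent noise variables, continuous outputs or bootstrap sampling, although subsampling without replacement only changes the value of $N$. Proposition 3.1 holds for every $p$ and may be useful in low dimension as well.
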